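\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Bin}{\operatorname{Bin}}

\begin{document}
\title{Fragile Continuation: Tight Limits on the Learning LP\\ for Meta Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much of Guha's learning LP a feasible policy can earn in a
Bayesian meta-bandit with $N$ episodes of length $T$ and caps $T/X$. The
known general guarantee leaves part of every episode in reserve. Its lower
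bound applies only to policies that finish every planned experiment, and a
different policy evades that bound on the same instance.

We determine the worst-case ratio over all policies. Let $\rho(z)\in(0,1]$
solve $\rho-1-\ln\rho=z$. As $N,X\to\infty$, at any relative rate, the
ratio is $\rho((1+o(1))\ln N/X)$. For $X\gg\ln N$ the loss is
$(1+o(1))\sqrt{2\ln N/X}$, and for $X\ll\ln N$ the gap is unbounded.
The lower bound needs no delay and only one change of prior. When
$X=N^{o(1)}$, it also holds for Bernoulli rewards, and it holds for
stationary priors through the report calendar alone. Executing the arms
in one random order attains the bound.

A stronger relaxation would not help. Unless
$\mathsf{NP}\subseteq\mathsf{BPP}$, the same expression is the best
fraction of the Bayes optimum attainable in polynomial time, for
$\Omega(\ln N)\le X\le N^{o(1)}$.
\end{abstract}

\section{Introduction}
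We determine the loss incurred when a plan over learning trajectories
must fit into episodes of fixed length. A meta-bandit learner faces $n$
independent arms in $N$ episodes of $T$ steps. It may play each arm at
most $L=T/X$ times per episode. The outcomes of one episode carry
information about later ones, so an experiment can be worth far more than
the reward it earns. Guha~\cite{guha} values such experiments with a
\emph{learning LP}. Each arm follows its own program through all episodes,
and the programs share the $T$ steps of an episode only in expectation.

For one episode the cost of this relaxation is well understood. Without
delays, a feasible policy earns half the LP value \cite{gmp,gm13}, and
the worst-case loss for large $X$ is $(2\pi X)^{-1/2}+O(X^{-1})$
\cite[Theorem~3.9 and Proposition~3.11]{guha}. For many episodes, Guha
plans with reduced capacity so that all experiments finish with high
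probability. This costs a fraction
\begin{equation}\label{eq:old}
 \sqrt{2\Lambda/X}+2\Lambda/(3X),\qquad \Lambda=\ln(nLN^2),
\end{equation}
of the LP value, and one further unit of reward \cite[Theorem~3.7]{guha}.
He shows that such a reserve is needed if every experiment must finish
\cite[Theorem~3.8]{guha}. He also observes that his hard instance is easy
without that requirement. One probe per arm collects all the information,
and the remaining plays can be cut. His protected-report executor
extends this observation and has no logarithmic loss, but it competes
with a restricted LP \cite[Theorem~3.15]{guha}. These results leave open
whether the loss against the full LP has to grow with $N$ at all.

There are two ways to hope for an improvement. Write $\LP_N$ for the LP
value, $\OPT_N$ for the Bayes optimum and $V_A$ for a learner's reward.
Then
\begin{equation}\label{eq:split}
 \LP_N-V_A=(\LP_N-\OPT_N)+(\OPT_N-V_A).
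\end{equation}
A better executor might make the whole sum small. Failing that, a
different efficient planner might make the second term small. We show
that each term by itself can account for a fraction
$(1-o(1))\sqrt{2\ln N/X}$ of the value. Thus $\Lambda$ in \eqref{eq:old}
can be lowered to $\ln N$, and no further.

\paragraph{The challenge of an unfinished experiment.}
Within an episode, keeping half of an arm's plays on every path keeps
half of its expected reward \cite{gmp}. The single-episode guarantees
rest on this fact. Information has no such property. Our arms divide a
secret into shares spread over many episodes, and the secret says whether
the arm will be worth playing. An arm that misses one share has learned
nothing. Each overflow therefore destroys the work of all other episodes
on some arm. Enough arms are lost to make overflows about as rare as
$1/N$. The constructions must achieve this with exchangeable outcomes,
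against policies that choose which arms to sacrifice.

\paragraph{Contributions.}
Let $\rho(z)$ be the root in $(0,1]$ of $\rho-1-\ln\rho=z$.
\begin{itemize}
\item \emph{A lower bound for every policy.}
As $N,X\to\infty$, no policy can guarantee more than
$\rho((1-o(1))\ln N/X)\LP_N$. The arms are undelayed, and their priors
change only before the last episode (Theorem~\ref{thm:change}).

\item \emph{Stationary priors and Bernoulli rewards.}
For $X=N^{o(1)}$, the same bound holds with stationary priors and a
suitable report calendar. It also holds for drifting Bernoulli arms that
report at the next episode boundary (Theorem~\ref{thm:robust}). The
Bernoulli instances have arbitrarily large value, so an additive constant
in the guarantee does not avoid the bound.

\item \emph{Matching execution.}
Serving the arms in one random order earns
$(1-1/X)\,\rho((1+\ln N)/(X-1))$ times the LP value
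(Theorem~\ref{thm:exec}). This factor is independent of $n$ and $L$ and
is positive for every $X>1$.

\item \emph{The approximation threshold.}
For $\Omega(\ln N)\le X\le N^{o(1)}$ and fixed $\gamma>0$, no
polynomial-time learner guarantees $\rho((1-\gamma)\ln N/X)\OPT_N$
unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem~\ref{thm:hard}).
\end{itemize}

Our lower bounds use a change of prior, a terminal value, or a calendar
on which reports overtake one another. All three are allowed in
\cite{guha}. We prove no lower bound for the ordinary reward objective
when priors are stationary and all reports are prompt.

Section~\ref{sec:model} defines the worst-case ratio, and
Section~\ref{sec:exec} gives the executor. Sections~\ref{sec:lower}
and~\ref{sec:hard} treat the two terms of \eqref{eq:split}. The appendices
contain the Bernoulli construction and the packing reduction.

\subsection{Other related work}

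\paragraph{Packing programs.}
The closest results concern packing integer programs with $N$ rows of
capacity $X$. Randomized rounding loses $O(\sqrt{\ln N/X})$ at large
capacity and a factor $N^{O(1/X)}$ at small capacity \cite{rt,srin}.
Chekuri and Khanna~\cite{ck} prove hardness within
$N^{1/(X+1)-\varepsilon}$ for fixed $X$. Dean, Goemans and
Vondr\'ak~\cite{dgv} study random item sizes. Capacity of order
$\varepsilon^{-2}\ln N$ is necessary in online packing \cite{awy}.
The orders of magnitude above are therefore familiar from packing. We
show that they occur in meta-bandits, where a cut experiment keeps its
reward, and we identify the constant. We are not aware of an earlier
hardness result with this constant, even for packing programs.

\paragraph{Restless bandits.}
At a fixed horizon, the relative gap of the fluid relaxation can be of
order $n^{-1/2}$ \cite{zf,ywy}. Those analyses keep the arm model fixed
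and do not track the worst-case dependence on the horizon. Our executor
resembles random-order contention resolution \cite{aw} and the ID policy
of Hong et al.~\cite{hong}.

\paragraph{Borrowed tools.}
The shares are Shamir's \cite{shamir}. The Bernoulli construction follows
the wiretap and key-agreement schemes of Wyner and Maurer
\cite{wyner,maurer} and uses the leftover hash lemma \cite{hill}. The
hardness proof combines Feige's partition systems \cite{feige} with a
random product in the manner of Berman and Schnitger~\cite{bs}. Poisson
comparisons for partition systems appear in work on concave
coverage~\cite{bff}.

\section{Model and the worst-case ratio}\label{sec:model}

\subsection{Model}
We use the model of \cite[Section~2]{guha} with equal episode lengths.
A \emph{quality} is a reward law on $[0,1]$. Arm $i$ has a hidden random
sequence $(P_i^{(e)})_{e\le N}$ of priors on qualities. These sequences
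are independent across arms and have known laws. In episode $e$ a quality
is drawn from $P_i^{(e)}$, and the arm's plays are independent samples of
it. The priors are \emph{stationary} if $P_i^{(e)}$ does not depend on $e$.

In each of the $T$ steps of an episode, the learner makes at most one
play. Every arm has a per-episode cap of at most $L=T/X$ and a total
budget. An \emph{undelayed} arm reports each outcome before the next step.
A \emph{slow} arm reports the outcomes of episode $e$ at the start of a
known episode $\mathrm{rep}_i(e)>e$, possibly $N+1$. Except in one
paragraph of Section~\ref{sec:exec}, every arm is of one of these two
kinds. All our lower bounds have finite reward alphabets and nonbinding
budgets.

\subsection{The ratio and its rate function}
An \emph{arm program} chooses one arm's plays in all episodes from its own
reports and coins, within its cap and budget. The learning LP maximizes
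the total expected reward of one program per arm, subject to at most $T$
expected plays in each episode. Its value satisfies $\LP_N\ge\OPT_N$
\cite[Proposition~2.8]{guha}. For undelayed and slow arms, the shared
capacity is the only constraint that it relaxes. For integer $X$, define
\[
 c(N,X)=\inf\ \OPT_N/\LP_N,
\]
over instances with $N$ episodes, caps at most $T/X$ and $\LP_N>0$.

Put $I(u)=u-1-\ln u$ on $(0,1]$. It is decreasing and convex, and so is
its inverse $\rho$. We have $\rho(z)\ge e^{-1-z}$, and
$1-\rho(z)\sim\sqrt{2z}$ as $z\to0$. Multiplying $u$ by $1+O(1/X)$ changes
$I(u)$ by $O(1/X)=o(\ln N/X)$. Asymptotic notation refers to
$N,X\to\infty$ unless stated otherwise.

\begin{theorem}[The worst-case ratio]\label{thm:main}
We have $c(N,X)=\rho\bigl((1+o(1))\ln N/X\bigr)$. In particular,
\[
 c(N,X)=\begin{cases}
 1-(1+o(1))\sqrt{2\ln N/X},&\ln N/X\to0,\\
 \rho(z)+o(1),&\ln N/X\to z\in(0,\infty),\\
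 N^{-(1+o(1))/X},&\ln N/X\to\infty.
 \end{cases}
\]
\end{theorem}
\begin{proof}
Combine Theorems~\ref{thm:exec} and~\ref{thm:change}.
\end{proof}

For example, at $X\sim\ln N$ the ratio tends to $\rho(1)\approx0.159$.
The single-episode ratio with the same caps tends to $1$.

\section{From the LP to a policy in random order}\label{sec:exec}

The factor $nLN^2$ in \eqref{eq:old} arises because one overflow is
charged the reward of the whole system. We charge it only to the arms
that it interrupts.

\begin{algo}[The random-order learner]\label{alg:random}
Take feasible arm programs for the learning LP, with total value $F$.
\begin{enumerate}
\item Draw independent uniform labels $U_i\in[0,1]$, once for all episodes.
\item In each episode, run the programs of the remaining arms in
increasing order of $U_i$, until step $T$.
\item Retire permanently every arm whose plays for the episode are
unfinished.
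\end{enumerate}
\end{algo}

\begin{theorem}[Random-order execution]\label{thm:exec}
For $X>1$, Algorithm~\ref{alg:random} respects all caps and budgets and
has expected reward at least
\[
 \Bigl(1-\frac1X\Bigr)\,\rho\Bigl(\frac{1+\ln N}{X-1}\Bigr)F.
\]
\end{theorem}

\begin{proof}
Run every program alone on the same outcomes and coins, and let
$M_{e,j}\le L$ be arm $j$'s plays in episode $e$. These runs are
independent. Until an arm is retired, its scheduled run agrees with its
run alone. This proves feasibility.

Put $a=X-1$. Arm $i$ is never retired if, in every episode,
\[
 S_e=\sum_{j\ne i}\mathbf1\{U_j<U_i\}M_{e,j}\le aL.
\]
This event is independent of arm $i$'s run alone. Rewards are
nonnegative, so it suffices to bound its probability from below.

Condition on $U_i=va/X$ with $v\le1$. Then $S_e$ is a sum of independent
variables in $[0,L]$ with total mean at most $vaL$. Chernoff's bound gives
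$\Pr(S_e>aL)\le e^{-aI(v)}$. Let $\mathcal E$ be a standard exponential
variable. By a union bound over episodes, the required probability is at
least $a/X$ times
\[
 \int_0^1\bigl(1-Ne^{-aI(v)}\bigr)^+dv
 =\int_0^1\Pr\{\ln N+\mathcal E\le aI(v)\}\,dv
 =\E\,\rho\Bigl(\frac{\ln N+\mathcal E}a\Bigr).
\]
Jensen's inequality completes the proof.
\end{proof}

\paragraph{Delays within an episode.}
Guha's buffered executor with parameters $(\epsilon,w)$ preserves a
program's data and does not reduce its expected reward. It respects the
cap and multiplies the number of plays by at most $1+\epsilon$. Under
priority scheduling, it finishes whenever its plays and those of earlier
arms total at most $T-w$ \cite[Lemmas~3.4--3.6]{guha}. The same proof
therefore applies to programs planned with the reduced budgets of
\cite[Algorithm~1]{guha}. If $a=(T-w)/L-1>0$, the factor is
$a\,\rho((1+\ln N)/a)/((1+\epsilon)X)$.

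\section{Lower bounds for every policy}\label{sec:lower}

\subsection{Shares, rare rewards and overflows}

Let $q>K$ be prime, and let $f$ be a uniform polynomial of degree less
than $K$ over $\F_q$. By interpolation, its values at any $K$ distinct
points are independent and uniform, and they determine $f$. Hence $K$
values at distinct nonzero points reveal $f(0)$, while fewer are
independent of it. An arm holding $f$ is called \emph{good} if $f(0)=0$.

The learner observes only rewards, so the shares are encoded in rewards.
Fix a small $\eta>0$. A play \emph{displays} a symbol if its reward is a
number in $[0,\eta^2]$ that identifies the symbol. Certain plays are
\emph{paying}. For these, the display is replaced by reward $1$ with
probability $\eta$. Let $W$ count the paying plays, and let $\E_0$ denote
expectation with replacements switched off. The two processes agree until
the first replacement, which occurs with probability at most $NT\eta$.
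Every policy therefore satisfies
\begin{equation}\label{eq:rare}
 |V_A-\eta\,\E_0W|\le2(NT\eta)^2.
\end{equation}

Throughout this section, fix $\gamma\in(0,1)$ and put
$u=\rho((1-\gamma)\ln N/X)$. Then $u\ge e^{-1}N^{-1/X}=N^{-o(1)}$ and
$(1-u)\sqrt X\to\infty$. We construct instances with
$I(\OPT_N/\LP_N)\ge(1-o(1))I(u)$. The theorems follow by letting $\gamma$
tend to zero slowly.

\begin{lemma}[Overflow probability]\label{lem:overflow}
Suppose $X=N^{o(1)}$. Put $k=X^3$ and $p=uX/k$. Then
$\Pr\{\Bin(k,p)>X\}\ge N^{-1+\gamma-o(1)}$.
\end{lemma}
\begin{proof}
Both $X^2/k$ and $kp^2$ tend to zero. By Stirling's formula, for large $X$,
\[
 \binom k{X+1}p^{X+1}(1-p)^k
 =(1-o(1))\frac{e^{-uX}(uX)^{X+1}}{(X+1)!}
 \ge\frac u{3\sqrt X}\,e^{-XI(u)}.\qedhere
\]
\end{proof}

\subsection{Undelayed arms with one change}

\begin{theorem}[One change of prior]\label{thm:change}
There are undelayed instances with caps $T/X$, whose priors are constant
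over episodes $1,\ldots,N-1$, such that
\begin{equation}\label{eq:lower}
 \OPT_N\le\rho\bigl((1-o(1))\ln N/X\bigr)\LP_N.
\end{equation}
\end{theorem}

\begin{proof}
A probability $p$ is chosen below. Put $n=\lfloor(X-1)/p\rfloor$, $L=n$
and $T=XL$. Once these are fixed, we take $q$ large and then $\eta$ small.

\emph{The instance.}
Arm $i\le n$ holds an independent uniform polynomial $f_i$ of degree less
than $N-1$. In every episode $e<N$, its quality is drawn as follows.
Choose a uniform nonzero $x\in\F_q$; the episode's \emph{share} is
$f_i(x)$. With probability $1-p$ the quality is \emph{short}, and every
play displays $(x,f_i(x))$. Otherwise it is \emph{long}. In that case,
choose a uniform polynomial $g$ of degree less than $L$ with
$g(0)=f_i(x)$. Every play displays $(x,y,g(y))$ for a fresh uniform
nonzero $y$. Given $f_i$, this is the same prior in all these episodes.

Add $X$ filler arms. Each is good independently with probability $1/q$
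and always displays a blank. In episode $N$ all arms display blanks. The
paying plays are the plays of good arms in episode $N$.

\emph{The LP value.}
In each episode $e<N$, play every arm $i\le n$ once, and continue to the
cap if it is long. The expected work is at most $n+npL\le T$. As
$q\to\infty$, the probability of a repeated evaluation point tends to
zero, and this event is independent of $f_i$. Outside it, the program
learns $f_i(0)$. In episode $N$, play the arms known to be good up to
their caps. Give the remaining expected capacity, at least $(X-n/q)L$, to
the fillers. This earns $(\eta L/q)(n+X-o_q(1))$.

\emph{The value of a policy.}
At the start of each episode $e<N$, tell the policy every point $x$,
which arms are long, and the shares of the short arms. This can only help
it. Call a share \emph{disclosed} if the arm is short or receives $L$
plays in that episode. Call an arm \emph{alive} while all its shares have
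been disclosed. Let $A$ be the set of arms alive after episode $N-1$.

Fewer than $L$ values of $g$ at nonzero points are independent of $g(0)$.
Fewer than $N-1$ shares are independent of $f_i(0)$. So the likelihood of
a history with at most $N-2$ disclosed shares of arm $i$ does not depend
on $f_i(0)$. Given any such history, arm $i$ is good with probability
$1/q$. Applying this just before the last disclosure gives
$\Pr(i\in A,\ i\text{ good})=\Pr(i\in A)/q$. With replacements off, each
final-episode play outside $A$ is paying with conditional probability
$1/q$. Hence $\E_0W\le(L/q)(\E|A|+X)$. By \eqref{eq:rare}, up to an
arbitrarily small error,
\begin{equation}\label{eq:alive}
 \frac{\OPT_N}{\LP_N}\le\frac{\sup\E|A|+X}{n+X},
\end{equation}
where the supremum is over policies.

\emph{Attrition.}
Suppose at least $k$ arms are alive at the start of an episode. Given the
past, the number of long arms among them dominates $\Bin(k,p)$. At most
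$X$ of these survive, whatever the policy does. We choose $k$ and $p$ in
two ways.

If $X\le\ln^2N$, take them from Lemma~\ref{lem:overflow}. Then
$n=(1-O(1/X))k/u=N^{o(1)}$. Say that an episode overflows if more than $X$
alive arms are long. At most $n$ overflows bring the count below $k$.

If $X>\ln^2N$, then $1-u\sim\sqrt{2(1-\gamma)\ln N/X}$. Take $p=1/\ln N$,
$k=\lceil un\rceil$ and $a=(1-u)X/\ln N$. Say that an episode overflows if
at least $X+a$ alive arms are long. At most $\ln^2N+1$ overflows bring the
count below $k$. A binomial variable of variance $v\to\infty$ exceeds its
mean by $t$ with probability $\exp\{-(1+o(1))t^2/(2v)\}$ whenever
$\sqrt v\ll t\ll v$ \cite[Lemma~B.1]{guha}. Here $v\sim X$ and
$t=X+a-kp\sim(1-u)X$.

In both cases, an overflow has conditional probability at least
$N^{-1+\gamma-o(1)}$ while at least $k$ arms are alive, and $N^{o(1)}$
overflows suffice. There are $N-1$ opportunities. Chernoff's bound gives
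\[
 \E|A|\le k+(n-k)\exp(-N^{\gamma/2}).
\]
The right side of \eqref{eq:alive} is at most $u(1+O(1/X))$ in the first
case, and at most $1-(1-o(1))(1-u)$ in the second. Either way,
$I(\OPT_N/\LP_N)\ge(1-o(1))I(u)$.
\end{proof}

The change of prior serves only as a deadline for learning. The weighted
LP of \cite[Section~2.6]{guha} can supply the deadline instead. Delete the
last episode, give rewards weight zero, and assign terminal value $1$ to
an arm whose $f_i(0)$ is determined. The priors are then stationary.
The right side of \eqref{eq:alive} becomes $\sup\E|A|/n$, and the same
bound follows.

\subsection{Packing through the report calendar}

A \emph{packing system} consists of $n\ge2$ items and rows
$R_1,\ldots,R_J\subseteq[n]$, with every item in some row. A set $A$ is a
\emph{packing} if $|A\cap R_j|\le X$ for all $j$. Let $\alpha$ be the
largest size of a packing. Let $\alpha^*$ be the maximum of $\sum_ix_i$
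over $x\in[0,1]^n$ with $\sum_{i\in R_j}x_i\le X$ for all $j$.

\begin{lemma}[Stationary embedding]\label{lem:stationary}
For every packing system and $N\ge2J$, there are a number $\nu>0$ and a
stationary instance with slow arms, caps $1$ and $T=X$, such that
\[
 \nu(\alpha-1)\le\OPT_N\le\nu(\alpha+2X+1),\qquad
 \LP_N\ge\nu(\alpha^*-1).
\]
\end{lemma}

\begin{proof}
Take a prime $q$ between $(nNX)^4$ and $2(nNX)^4$. Put $\eta=q^{-2}$ and
$\nu=\eta(N-J)/q$. If item $i$ lies in $K_i$ rows, arm $i$ holds a uniform
polynomial $f_i$ of degree less than $K_i$. Its quality is the same in all
episodes. Each play displays $(x,f_i(x))$ for a fresh uniform nonzero
$x$, and all plays of good arms are paying. Set
\[
 \mathrm{rep}_i(e)=\begin{cases}
 J+1,&e\le J\text{ and }i\in R_e,\\
 N+1,&\text{otherwise}.
 \end{cases}
\]

Let $A$ consist of the arms played in all their rows. It is a packing.
It is independent of the polynomials, because no report arrives before
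episode $J+1$. With replacements off, an arm outside $A$ is good with
probability $1/q$ given any history. The same holds for every arm during
the first $J$ episodes. Therefore
\[
 \E_0W\le\frac{(N-J)\alpha+NX}q\le\frac{(N-J)(\alpha+2X)}q.
\]
The error in \eqref{eq:rare} is at most $\nu$. This proves the upper bound.

Now play arm $i$ in each of its rows, and in all episodes after $J$ if its
reports show that it is good. A good arm is recognized with probability at
least $1-N^2/q$. Running this program with probability $x_i$ is feasible
for the LP, since each late episode has expected work at most $n/q$.
This earns at least $\nu\alpha^*(1-N^2/q)$. For a feasible policy, run the
programs of a maximum packing and use just one recognized arm after
episode $J$. This earns at least $\nu\alpha(1-N^2/q-n/q)$.
\end{proof}

\begin{example}[Fixed caps]
Fix $X\ge1$, let the rows be all $(X+1)$-subsets of $[n]$, and take
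$N=2\binom n{X+1}$. Then $\alpha=X$ and $\alpha^*\ge nX/(X+1)$. As
$n\to\infty$, Lemma~\ref{lem:stationary} gives
$\OPT_N/\LP_N=O(N^{-1/(X+1)})$. For no fixed $X$ does the single-episode
constant extend to many episodes.
\end{example}

\subsection{Bernoulli rewards}

The preceding instances have large alphabets and small rewards. Neither
feature is needed. A block of noisy Bernoulli episodes can act as one
share, which is recovered at the cap and hidden slightly below it.

\begin{lemma}[Bernoulli embedding, proved in Appendix~\ref{app:bernoulli}]
\label{lem:bernoulli}
Let $X=N^{o(1)}$ and $b=\lceil X\ln N\rceil^3$. For every packing system
with $n\le N$ and $J\le N/(4b^2)$, there are Bernoulli instances with slow
arms, $\mathrm{rep}_i(e)=e+1$ and caps $T/X$, such that
\[
 \OPT_N\le\nu(\alpha+X+1),\qquad \LP_N\ge\nu(\alpha^*-1).
\]
With $N$ and $X$ fixed and large, $\nu$ can be made arbitrarily large.
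\end{lemma}

\begin{theorem}[Stationary priors or Bernoulli rewards]\label{thm:robust}
If $X=N^{o(1)}$, then \eqref{eq:lower} holds for some instances with
stationary priors and slow arms. It also holds for some instances with
drifting slow Bernoulli arms, report lag one and arbitrarily large $\LP_N$.
\end{theorem}

\begin{proof}
Take $k,p$ from Lemma~\ref{lem:overflow}. Put
$n=\lceil X^3\ln N/p\rceil=N^{o(1)}$ and
$J=\lfloor N/(4b^2)\rfloor=N^{1-o(1)}$. Place each item in each row
independently with probability $p$. A fixed set of $k$ items is a packing
with probability at most $\exp(-N^{\gamma-o(1)})$, and there are at most
$2^n$ such sets. A row has more than $(1+1/X)np$ items with probability at
most $\exp(-np/(3X^2))\le N^{-X/3}$. An item misses every row with
probability at most $e^{-pJ}$.

Some system avoids all these events. It has $\alpha<k$. Equal fractional
weights give
\[
 \alpha^*\ge\frac X{(1+1/X)p}=\frac k{(1+1/X)u}.
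\]
Either embedding now yields $\OPT_N/\LP_N\le u(1+O(1/X))$.
\end{proof}

\section{Limits of polynomial-time planning}\label{sec:hard}

An integrality gap concerns one benchmark. We next compare efficient
learners with $\OPT_N$ itself. The input consists of $T$ and each arm's
explicit finite state graph, as in \cite[Section~2.5]{guha}. A
\emph{polynomial-time learner} may randomize, and chooses each action in
time polynomial in $T$ and the total size of the graphs. The learning LP
has polynomial size on this input \cite[Proposition~2.10]{guha}, so
Algorithm~\ref{alg:random} is such a learner.

In this section, $X=X(N)$ is an integer function computable in time
polynomial in $N$. It satisfies $c_0\ln N\le X\le N^{o(1)}$ for a constant
$c_0>0$. Put $u_0=\rho(1/c_0)$.

\begin{proposition}[Packing threshold, proved in Appendix~\ref{app:packing}]
\label{prop:packing}
Fix $\gamma\in(0,1)$. A randomized polynomial-time reduction maps a 3-CNF
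formula to integers $m,N$ and a packing system with $n\le N$ items and
$J\le N/2$ rows. Here $m\to\infty$ with the length of the formula, and
$X=m^{o(1)}$.
\textup{(i)} If the formula is satisfiable, then $\alpha\ge m$.
\textup{(ii)} Otherwise, with probability $1-o(1)$, we have $\alpha\le um$
for $u=\rho((1-\gamma/2)\ln N/X)$.
\end{proposition}

\begin{theorem}[The approximation threshold]\label{thm:hard}
Fix $\gamma\in(0,1)$ and $C\ge0$. Suppose a polynomial-time learner earns
at least
\[
 \rho\bigl((1-\gamma)\ln N/X\bigr)\OPT_N-C
\]
on every undelayed instance with caps $1$ and $T=X(N)$. Then
$\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{theorem}

\begin{proof}
Take the system of Proposition~\ref{prop:packing}, and put
$q=\lceil2m/X\rceil$. For each $e\le J$ and $i\in R_e$, draw an independent
uniform share $s_{i,e}\in\{0,\ldots,q-1\}$. In that episode, arm $i$ has
the deterministic reward $s_{i,e}/(q^2NX)$. Call the arm good if its shares
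sum to zero modulo $q$. In episode $N$, good arms have reward $1$. All
other rewards are zero. A sufficient state for an arm records the episode,
its play count there, and either the sum of its shares so far or the fact
that it missed one. These graphs have polynomial size.

Let $A$ be the set of arms played in all their rows. It is a packing.
An arm with an unread share is good with conditional probability $1/q$.
As in Theorem~\ref{thm:change}, this gives
$\Pr(i\in A,\ i\text{ good})=\Pr(i\in A)/q$. The shares themselves earn at
most $1/q$ in total. In case (ii), therefore,
\[
 \OPT_N\le(\alpha+X+1)/q\le uX/2+o(1).
\]
In case (i), read all shares of a packing of size $m$ and then play its
good arms. Since $m/q=X/2-o(1)$ and $X\to\infty$,
\[
 \OPT_N\ge\E\min\{X,\Bin(m,1/q)\}=X/2-o(1).
\]

Put $u^+=\rho((1-\gamma)\ln N/X)$. On $[u_0,1]$ we have $|I'|\le1/u_0$, so
$X(u^+-u)\ge u_0\gamma\ln N/2$. The learner's expected rewards in the two
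cases thus differ by an amount tending to infinity. A run earns at most
$X+1$. Averaging polynomially many simulated runs decides satisfiability
with bounded error.
\end{proof}

For $\ln N\ll X\le N^{o(1)}$, the least worst-case loss of an efficient
learner against $\OPT_N$ is therefore $(1+o(1))\sqrt{2\ln N/X}$, unless
$\mathsf{NP}\subseteq\mathsf{BPP}$. The learning LP with random-order
execution attains it.

\appendix
\section{Proof of the Bernoulli embedding}\label{app:bernoulli}

We use the leftover hash lemma in the following form. Let $\mu$ be a
measure on $\{0,1\}^b$ of mass $|\mu|\le1$, with atoms at most
$2^{-j-\tau}$. For a uniform affine map $\Phi:\F_2^b\to\F_2^j$,
\begin{equation}\label{eq:hash}
 \E_\Phi\bigl\|\Phi_*\mu-|\mu|\,\mathrm{Unif}\bigr\|_1\le2^{-\tau/2}.
\end{equation}
Indeed, pairwise independence bounds the expected squared Euclidean
distance by $\sum_z\mu(z)^2\le2^{-j-\tau}$. Cauchy--Schwarz gives
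\eqref{eq:hash}.

\begin{proof}[Proof of Lemma~\ref{lem:bernoulli}]
Let $T=XL$, with $L\ge2$ chosen large at the end.

\emph{One noisy bit.}
Let $Z$ be a fair bit, and make $x\le L$ plays with mean $Z/L$. A success
reveals $Z=1$. Otherwise $Z=1$ has posterior probability $z/(1+z)$, where
$z=z(x)=(1-1/L)^x\in[1/4,1]$. Define the \emph{surprisal} of a value as
$-\log_2$ of its posterior probability. The surprisal of $Z$ lies in
$[0,3]$ and has mean
\[
 H(x)=\tfrac12\bigl[(1+z)\log_2(1+z)-z\log_2z\bigr].
\]
The derivative of this expression in $z$ is at least $1/2$. Also
$z(x)-z(L)\ge(1-x/L)/4$. Hence
\begin{equation}\label{eq:entropy}
 H(x)\ge H(L)+(1-x/L)/8.
\end{equation}

\emph{The instance.}
Put $\tau=\lceil\sqrt b\ln N\rceil$, $\ell=\lceil bH(L)\rceil+2\tau$ and
$r=\lceil\log_2n\rceil\le\tau$. For large $N$ we have
$b/(8(X+1))\ge6\tau$. For each row and each arm in it, draw an independent
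uniform string $Z\in\{0,1\}^b$ and an independent uniform affine map
$\Phi:\F_2^b\to\F_2^{\ell+r}$. The first $\ell$ bits of $\Phi(Z)$ form the
\emph{hint}. The last $r$ bits form the share. An arm is good if its shares
sum to zero in $\F_2^r$. The episodes come in three phases.
\begin{enumerate}
\item Each row has a block of $b$ episodes. In the $j$th, each arm of the
row has mean $Z_j/L$, for its own string $Z$.
\item Each arm announces its maps and hints, one bit per episode. A bit
$\beta$ is announced by the mean $\beta L^{-1/2}$.
\item In episode $N$, good arms have mean $1$.
\end{enumerate}
All other means are zero. The first two phases take at most $3b^2J<N$
episodes. Put $\nu=2^{-r}L$. The expected reward before episode $N$ is at
most $NX\sqrt L$, which is below $\nu/2$ for large $L$.

Fix a policy, and let $\mathcal H$ be its history after phase~1. Given
$\mathcal H$, all bits of all strings are independent, with the posteriors
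described above. The maps are independent of $\mathcal H$ and the strings.
Suppose an arm receives $x_1,\ldots,x_b$ plays in one of its blocks. It is
slow, so $x_j$ is chosen independently of $Z_j$. By Azuma's inequality and
a union bound, with probability $1-N^{-\omega(1)}$ every string $Z$ has
surprisal within $\tau$ of its own sum $\sum_jH(x_j)$.

\emph{The value of a policy.}
Call a block \emph{deficient} for one of its arms if
$\sum_jx_j\le bLX/(X+1)$. A block has $bLX$ steps, so it is deficient for
all but at most $X$ of its arms. The set $A$ of arms with no deficient
block is therefore a packing. It is determined by $\mathcal H$. The random
offsets of the maps make each arm good with probability $2^{-r}$ given
$\mathcal H$. Thus $A$ earns at most $\nu\alpha$ in expectation in episode
$N$.

For $i\notin A$, consider its first deficient block. By
\eqref{eq:entropy}, $\sum_jH(x_j)\ge bH(L)+6\tau$. Outside the exceptional
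event above, the block's string has surprisal at least
$bH(L)+5\tau\ge\ell+r+\tau$. Restrict its posterior to strings with at least
this surprisal, and apply \eqref{eq:hash}. At a total-variation cost of
$N^{-\omega(1)}$, we may replace its hint and share by independent uniform
bits. Arm $i$ is then good with probability $2^{-r}$, even given
$\mathcal H$ and all announced bits. No report of episode $N$ arrives in
time to be used. The arms outside $A$ thus earn at most
$2^{-r}T+nLN^{-\omega(1)}\le\nu(X+1/2)$ in that episode. Altogether,
$\OPT_N\le\nu(\alpha+X+1)$.

\emph{The LP value.}
Take an optimal fractional packing, and run the following program for each
arm with probability equal to its weight. Make $L$ plays in every episode
of its blocks, and $\lceil L^{3/4}\rceil$ plays in every episode of
phase~2. Each announced bit is misread with probability at most
$\exp(-L^{1/4})$. For each block, list the strings of surprisal at most
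$bH(L)+\tau$. There are at most $2^{\ell-\tau}$ of them, and the list
contains $Z$ with probability $1-N^{-\omega(1)}$. Another listed string has
the same hint with probability at most $2^{-\tau}$. The program therefore
recovers all its shares with probability $1-N^{-\omega(1)}$. It makes $L$
plays in episode $N$ if the recovered shares sum to zero.

Phase~1 respects the LP capacities by the packing constraints. Phase~2
does so once $n\lceil L^{3/4}\rceil\le T$. The last episode has expected
work at most $nL(2^{-r}+N^{-\omega(1)})\le2L\le T$. The reward is at least
$\alpha^*L(2^{-r}-N^{-\omega(1)})\ge\nu(\alpha^*-1)$. Finally,
$\nu\to\infty$ with $L$.
\end{proof}

\section{Proof of the packing threshold}\label{app:packing}

A \emph{label cover} instance is a simple biregular bipartite graph with
sides $V,V'$, alphabets $\Sigma,\Sigma'$, and a map
$\pi_{vw}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $vw$ if
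$\pi_{vw}$ sends the label of $v$ to that of $w$. The value of the instance
is the largest fraction of edges satisfied. For every $\delta>0$, there are
fixed alphabets and a polynomial-time reduction that maps satisfiable
3-CNF formulas to instances of value $1$, and all others to instances of
value at most $\delta$ \cite{almss,raz,feige}.

\subsection{Random tests}

Put $m=|V|$. The items are the $n=m|\Sigma|$ pairs in $V\times\Sigma$. Fix
an integer $h$. To draw a \emph{test}, choose a uniform $w\in V'$,
independent uniform neighbors $v_1,\ldots,v_h$ of $w$, and a uniform
coloring $\chi:\Sigma'\to[h]$. The test is the set
\[
 C=\{(v_j,\sigma):j\in[h],\ \chi(\pi_{v_jw}(\sigma))=j\}.
\]
It has at most $M=h|\Sigma|$ items. An item can enter through only one
index $j$, even when neighbors repeat. Each item therefore belongs to $C$
with probability exactly $1/m$. A satisfying labeling gives $m$ items that
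meet every test exactly once. When the value is small, every set meets a
test in a count with at least Poisson-like fluctuations. Write
$\phi(\lambda)=e^\lambda-1-\lambda$.

\begin{lemma}[Poisson fluctuations]\label{lem:mgf}
Fix $u_0,\xi\in(0,1)$ and $\lambda_0>0$. There are constants $h,\delta$,
independent of the alphabets, with the following property. Suppose the
value is at most $\delta$, and $A$ has $um$ items with $u_0\le u\le1$. Then
$Z=|A\cap C|$ satisfies
\[
 \kappa(\lambda):=\ln\E e^{\lambda Z}\ge\lambda u+(1-\xi)u\,\phi(\lambda)
 \qquad(0\le\lambda\le\lambda_0).
\]
\end{lemma}

\begin{proof}
Put $\beta(\lambda)=h\ln(1+(e^\lambda-1)/h)$. It is at least
$e^\lambda-1-(e^\lambda-1)^2/(2h)$. Choose $h$ so that
$\beta\ge\lambda+(1-\xi/3)\phi$ on $[0,\lambda_0]$. Choose $t\ge2$ so that
$1+\lambda^2t\xi u_0/24\ge e^{\phi(\lambda)}$ on the same interval. Put
$\delta=\xi u_0/(3h^4t^3)$.

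Let $A_v$ be the set of labels that $A$ assigns to $v$, and put
$Y=h^{-1}\sum_j|A_{v_j}|$. This is the conditional mean of $Z$ given the
chosen vertices, and $\E Y=u$.

\emph{Long lists.}
Suppose $\E[Y;Y>t]\ge\xi u/3$. We have $e^x\ge1+x+(x^+)^2/2$ for all $x$,
and $(Y-u)^2\ge tY/4$ when $Y>t$. By Jensen's inequality,
\[
 \E e^{\lambda(Z-u)}\ge\E e^{\lambda(Y-u)}
 \ge1+\lambda^2t\xi u_0/24\ge e^{\phi(\lambda)}.
\]
This proves the claim in this case.

\emph{Short lists.}
Suppose instead that $\E[Y;Y>t]<\xi u/3$. Say that positions $j\ne j'$
\emph{clash} if $\pi_{v_jw}(A_{v_j})$ and $\pi_{v_{j'}w}(A_{v_{j'}})$
intersect. Label each $v$ by a uniform element of $A_v$. Label each $w$ by
projecting an independent uniform element from the list of a uniform
neighbor. Use arbitrary labels when lists are empty. On $Y\le t$, the
chosen lists have size at most $ht$. This random labeling thus satisfies an
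expected fraction at least $(ht)^{-2}\Pr(j,j'\text{ clash},\ Y\le t)$ of
the edges, and that fraction is at most $\delta$. Summing over pairs gives
\[
 \E[Y;\text{some clash}]\le\xi u/3+h^4t^3\delta\le2\xi u/3.
\]

Condition on the vertices. Without a clash, $Z=\sum_{\sigma'}c_{\sigma'}
B_{\sigma'}$, where the $B_{\sigma'}$ are independent Bernoulli$(1/h)$
variables and the nonnegative integers $c_{\sigma'}$ sum to $hY$. Since
$\E e^{\lambda cB}\ge(\E e^{\lambda B})^c$, the conditional mean of
$e^{\lambda Z}$ is at least $e^{\beta Y}$. With a clash, it is still at
least $e^{\lambda Y}$. Another use of Jensen's inequality gives
\[
 \kappa(\lambda)\ge\lambda u+(\beta-\lambda)\E[Y;\text{no clash}]
 \ge\lambda u+(1-\xi)u\,\phi(\lambda).\qedhere
\]
\end{proof}

\subsection{Rows as unions of tests}

\begin{proof}[Proof of Proposition~\ref{prop:packing}]
Put $\xi=\gamma/4$, and choose $\lambda_0>0$ with
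$u_0(e^{\lambda_0}-1)\ge4\lambda_0$. Take $h,\delta$ from
Lemma~\ref{lem:mgf}, and reduce the formula to label cover with this
$\delta$. By taking disjoint copies, assume that $m$ is at least the length
of the formula. Put $N=n^{\lceil8/\gamma\rceil}$. Then $M$ is constant and
$X=m^{o(1)}$. Form $\lfloor N/2\rfloor-n$ independent rows, each the union
of $X$ independent tests. Add the $n$ singleton rows. A satisfying labeling
meets each row at most $X$ times, which proves (i).

For (ii), fix a set $A$ of $\lceil um\rceil$ items. Write its size as
$u'm$. Then $u_0\le u'\le1$, $I(u')\le I(u)$, and $s=M/\sqrt X$ is
$o(1-u')$. Lemma~\ref{lem:mgf} gives $\kappa(\lambda_0)\ge2\lambda_0$.
Since $\kappa$ is convex and $\kappa'(0)=u'$, some
$\lambda\in(0,\lambda_0)$ has $\kappa'(\lambda)=1+s$.

Tilt each of a row's tests by the density $e^{\lambda Z-\kappa(\lambda)}$.
Let $S$ be the sum of their counts. Under the tilted law, $S$ has mean
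$(1+s)X$ and variance at most $XM^2/4$. Chebyshev's inequality gives
$X<S<(1+2s)X$ with probability at least $3/4$. The density is at most
$e^{\lambda_0M}$, so some two of the tests intersect with probability at
most $X^2Me^{\lambda_0M}/m=o(1)$. When they are disjoint, the row $R$ has
$|A\cap R|=S$. Undoing the tilt gives
\begin{equation}\label{eq:tilt}
 \Pr(|A\cap R|>X)\ge\tfrac12\exp\{-X[\lambda(1+2s)-\kappa(\lambda)]\}.
\end{equation}

The conjugate of $\phi$ is $\phi^*(x)=(1+x)\ln(1+x)-x$. It satisfies
$\phi^*(ax)\le a^2\phi^*(x)$ for $a\ge1$ and $x\ge0$. Also
$u'\phi^*((1-u')/u')=I(u')$. By Lemma~\ref{lem:mgf}, the bracket in
\eqref{eq:tilt} is at most
\[
 (1-\xi)u'\,\phi^*\Bigl(\frac{1+2s-u'}{(1-\xi)u'}\Bigr)
 \le\Bigl(1+\frac{2s}{1-u'}\Bigr)^2\frac{I(u')}{1-\xi}
 \le\Bigl(1-\frac\gamma4+o(1)\Bigr)\frac{\ln N}X.
\]
Each random row thus excludes $A$ with probability at least
$N^{-1+\gamma/4-o(1)}$. The probability that $A$ is a packing is at most
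$\exp(-N^{\gamma/4-o(1)})\le\exp(-n^{2-o(1)})$. A union bound over at most
$2^n$ sets shows that, with probability $1-o(1)$, no packing has
$\lceil um\rceil$ items. Subsets of packings are packings, so
$\alpha\le um$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{aw} M.~Adamczyk and M.~W{\l}odarczyk. Random order contention
resolution schemes. In \emph{FOCS}, 2018.

\bibitem{awy} S.~Agrawal, Z.~Wang, and Y.~Ye. A dynamic near-optimal
algorithm for online linear programming. \emph{Operations Research},
62(4), 2014.

\bibitem{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
\emph{Journal of the ACM}, 45(3), 1998.

\bibitem{bff} S.~Barman, O.~Fawzi, and P.~Ferm\'e. Tight approximation
guarantees for concave coverage problems. In \emph{STACS}, 2021.

\bibitem{bs} P.~Berman and G.~Schnitger. On the complexity of approximating
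the independent set problem. \emph{Information and Computation}, 96(1),
1992.

\bibitem{ck} C.~Chekuri and S.~Khanna. On multidimensional packing
problems. \emph{SIAM Journal on Computing}, 33(4), 2004.

\bibitem{dgv} B.~C. Dean, M.~X. Goemans, and J.~Vondr\'ak. Adaptivity and
approximation for stochastic packing problems. In \emph{SODA}, 2005.

\bibitem{feige} U.~Feige. A threshold of $\ln n$ for approximating set
cover. \emph{Journal of the ACM}, 45(4), 1998.

\bibitem{guha} S.~Guha. Planned restlessness: Delayed meta bandits with
budgets. arXiv:2610.38955, 2026.

\bibitem{gm13} S.~Guha and K.~Munagala. Approximation algorithms for
Bayesian multi-armed bandit problems. arXiv:1306.3525, 2013.

\bibitem{gmp} S.~Guha, K.~Munagala, and M.~P\'al. Multi-armed bandit
problems with delayed feedback. arXiv:1011.1161, 2010.

\bibitem{hill} J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin, and M.~Luby.
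A pseudorandom generator from any one-way function. \emph{SIAM Journal on
Computing}, 28(4), 1999.

\bibitem{hong} Y.~Hong, Q.~Xie, Y.~Chen, and W.~Wang. Unichain and
aperiodicity are sufficient for asymptotic optimality of average-reward
restless bandits. arXiv:2402.05689, 2024.

\bibitem{maurer} U.~M. Maurer. Secret key agreement by public discussion
from common information. \emph{IEEE Transactions on Information Theory},
39(3), 1993.

\bibitem{rt} P.~Raghavan and C.~D. Thompson. Randomized rounding: A
technique for provably good algorithms and algorithmic proofs.
\emph{Combinatorica}, 7(4), 1987.

\bibitem{raz} R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on
Computing}, 27(3), 1998.

\bibitem{shamir} A.~Shamir. How to share a secret. \emph{Communications of
the ACM}, 22(11), 1979.

\bibitem{srin} A.~Srinivasan. Improved approximation guarantees for packing
and covering integer programs. \emph{SIAM Journal on Computing}, 29(2),
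1999.

\bibitem{wyner} A.~D. Wyner. The wire-tap channel. \emph{Bell System
Technical Journal}, 54(8), 1975.

\bibitem{ywy} C.~Yan, W.~Wang, and L.~Ying. Achieving
$\tilde{\mathcal O}(1/N)$ optimality gap in restless bandits through
Gaussian approximation. arXiv:2410.15003, 2024.

\bibitem{zf} X.~Zhang and P.~I. Frazier. Restless bandits with many arms:
Beating the central limit theorem. arXiv:2107.11911, 2021.

\end{thebibliography}
\end{document}
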